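# The Data Broadcast Problem with Non-Uniform Transmission Times Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data broadcast problem asks for an infinite schedule of a set of messages that minimizes the average response time plus the broadcast cost. Kenyon and Schabanel studied it in continuous time with non-uniform transmission times. For one channel and zero broadcast costs, they showed that some optimal schedule is periodic and can be found in finite time. They left open the cases where idle time matters.

We show that both conclusions fail when broadcast costs are allowed, already on one channel and with rational data. It is undecidable whether a schedule of cost at most a given rational exists, even for a fixed (very large) number of messages. Some instances have an optimal schedule but no periodic one. When the number of messages is part of the input, the existence of a periodic optimal schedule is also undecidable.

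## 1 Introduction

### 1.1 Motivation

A broadcast server repeats a set of messages forever, and each client waits for the message it wants. The same model describes an operator who services a set of machines. In both applications one would like to compute the best cycle once and then repeat it.

In discrete time this is possible in principle. Only finitely many states matter, and an optimal schedule is a minimum mean cycle in a finite graph. In continuous time the server also chooses how long to stay idle, and this argument breaks down. Kenyon and Schabanel [12] asked whether an optimal schedule can then be described in finite time, and identified idle periods as the obstacle to their graph construction.

The obstacle may look technical. The cost is a sum of convex quadratic terms, and messages interact only in that they cannot overlap. We show that this interaction is enough to simulate a Turing machine.

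### 1.2 Problem definition

We use the model of [12] with one channel. Message $M_i$, $1\le i\le m$, has a length $\ell_i>0$, a request probability $p_i$ and a broadcast cost $c_i\ge0$. A schedule is an infinite sequence of non-overlapping broadcasts with real starting dates. A request for $M_i$ waits until the next broadcast of $M_i$ starts.

The cost $\mathrm{COST}(S)$ of a schedule $S$ is the long-run average waiting time plus the long-run broadcast cost per unit of time, both taken as upper limits. Its infimum is $\mathrm{OPT}$. An instance is *rational* if all $\ell_i,p_i,c_i$ are.

### 1.3 Background

For unit lengths in discrete time, a periodic optimal schedule always exists [2, 3, 4]. With bounded costs and a bounded number of channels, that case also has a polynomial-time approximation scheme [13].

For non-uniform lengths on one channel, [12] proves *NP*-hardness and gives a randomized 3-approximation. When all costs are zero, it gives a finite algorithm that finds a periodic optimum. It also exhibits an instance with no periodic optimum, which uses two channels and the lengths $1$ and $\sqrt2$. We know of no earlier rational example.

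Among neighboring problems, pinwheel scheduling was recently shown to be *NP*-hard [14] and then *PSPACE*-complete [9]. Adelman and Klabjan [1] showed that cyclic schedules need not be optimal in generalized joint replenishment. Outside scheduling, undecidability is known for comparing discounted-sum automata with several discount factors [5] and for reachability in linear systems with non-convex control sets [8].

Several of our ideas have precedents. The hardness proof of [12] uses the fact that a schedule meeting the square-root lower bound must space every message evenly, and our instances are small perturbations of that situation. Prime periods are used in [9] to force an order up to reflection. Lemma 1 forces a Toeplitz sequence [11], in the spirit of Robinson's hierarchical tilings [15]. Encoding halting in a small change of energy density is familiar from [7].

### 1.4 The results

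All our results concern rational instances on one channel, with positive broadcast costs.

First, there is a constant $m_0$ such that no algorithm decides, given an instance with $m_0$ messages and a rational $r$, whether some schedule has cost at most $r$ (Theorem 10).

Second, there is an instance whose optimum is attained, but not by a periodic schedule. When the number of messages may vary, the existence of a periodic optimal schedule is undecidable (Theorem 11). Among instances that have one, the number of broadcasts in the shortest optimal period has no computable bound (Corollary 12).

Thus the exact algorithm of [12] cannot be extended to broadcast costs. By the equivalence noted in [12], the same results hold for maintenance scheduling with one operator in continuous time. They concern exact optimization and place no limit on approximation.

The proof views the interval between two broadcasts of a message as a spring. We force the order of all broadcasts, except for a few pairs that may be swapped in each round. Groups of abutting broadcasts act as rigid bodies, and the springs between them form a network that we can program. Each sequence of swaps displaces the bodies according to a prescribed linear recurrence, and all sequences have the same energy. The question is whether some sequence avoids making two broadcasts collide.

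### 1.5 Organization of the paper

Section 2 gives the notation and defines two auxiliary problems. Section 3 proves them undecidable and establishes a rigidity lemma. Section 4 builds and analyzes the broadcast instance. Section 5 derives the main theorems.

## 2 Definitions and Notations

**The schedule.** The *position* of a broadcast is its midpoint. A *gap* of $M_i$ is the interval between the positions of two successive broadcasts of $M_i$. We use schedules that are infinite in both directions and measure their cost on positive times.

**The objective function.** The *weight* of $M_i$ is $w_i=p_i/2$. We do not require $\sum p_i=1$, since the $p_i$, the $c_i$ and $r$ can be rescaled together. We use two facts from [12, Lemmas 1 and 3].

- If every message is broadcast with bounded gaps, the cost is the time average obtained by charging $w_ig^2+c_i$ for each gap of $M_i$ of length $g$.
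- $\mathrm{OPT}$ is the infimum of the costs of periodic schedules.

**Rules.** Let $\Sigma$ be a finite alphabet. A *rule* consists of maps $G_k:\Sigma\to\mathbb Z^b$ for finitely many integers $k\ge1$, a periodic sequence $G_0(n)\in\mathbb Z^b$ called the *offset*, and a set of *allowed* vectors for each letter. For a word $\omega\in\Sigma^{\mathbb Z}$ put
$$\Delta_t(n)=G_0(n)+\sum_{k\ge1}G_k(\omega_{t+kn}).$$
We only consider rules for which this vector always lies in $\{-1,0,1\}^b$. The word *obeys* the rule if, for every $t$, the first nonzero term of $\Delta_t(1),\Delta_t(2),\dots$, when there is one, is allowed for $\omega_t$.

We write $\mathbf e[x]$ for the unit vector indexed by $x$, and $[P]$ for the indicator of $P$. Any constraint on two consecutive letters is a rule: take $\Delta_t(n)=\mathbf e[\omega_{t+n}]$.

**Sign systems.** A *shape* is an integer $d$ together with disjoint sets $I,O\subseteq\{1,\dots,d\}$ of *inputs* and *outputs*. A *sign system* of this shape is a rational $d\times d$ matrix $A$ whose rows indexed by $I$ are zero, with $\|A\|\le1/2$ in the maximum row sum norm.

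A *sign sequence* is a map $\sigma:\mathbb Z\to\mathbb R^d$ with coordinates $\pm1$ on $I$ and $0$ elsewhere. It determines a unique bounded sequence $z$ satisfying
$$z(s)=Az(s+1)+\sigma(s),$$
and $|z_v(s)|\le2$. We call $\sigma$ a *solution* if $z_v(s)\ge0$ for all $v\in O$ and all $s$.

## 3 Technical results

### 3.1 Reductions

Let $p\in\{7,11\}$ and $f:\mathbb Z\to\mathbb F_p^*$. Consider the patterns
$$P_t(n)=(f(t+n),f(t+2n),\dots,f(t+5n)).$$
A pattern is *linear* if it equals $(a,2a,\dots,5a)$ for some $a$. It is *legal* if there are $a\ne0$ and $b$ such that its $k$th entry is $ak+b$ whenever $ak+b\neq0$.

Let $R_p$ be the condition that, for every $t$, the first nonlinear pattern among $P_t(1),P_t(2),\dots$, if any, is legal. This is a rule, because the vector
$$\Delta^p_t(n)=\big(\mathbf e[f(t+kn)/k]-\mathbf e[f(t+n)]\big)_{k=2,\dots,5}$$
vanishes exactly when the pattern is linear, and otherwise determines it.

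Define $f_p(p^iu)=u\bmod p$ for $p\nmid u$, and $f_p(0)=1$.

**Lemma 1 (Hierarchy)** *The word $f_p$ obeys $R_p$. Conversely, let $f$ obey $R_p$. Then $f$ is not periodic, and for every $j$ there is a residue class of $t$ modulo $p^j$ on which $P_t(n)$ is linear for all $n<p^j$.*

**Proof.** For $f_p$ and $t=p^iu$ with $p\nmid u$, the patterns with $n<p^i$ are linear. The pattern with $n=p^i$ has $k$th entry $u+k$ whenever this is nonzero, so it is legal and nonlinear. For $t=0$ all patterns are linear.

Now let $f$ obey $R_p$. Every window $P_t(1)$ is legal. Two consecutive windows share four positions, and at two or more of them neither affine function vanishes. The two affine functions of the position therefore coincide. Hence there are $a\ne0$ and $t_0$ with $f(t)=a(t-t_0)$ for all $t\not\equiv t_0\pmod p$.

Put $f'(t')=f(t_0+pt')$. For $t=t_0+pt'$, the pattern $P_t(n)$ is linear when $p\nmid n$, and $P_t(pn')$ is the pattern of $f'$ at $(t',n')$. So $f'$ obeys $R_p$, and the last claim follows by induction on $j$. If $f$ had period $T$, then $p$ would divide $T$ and $f'$ would have period $T/p$. This gives an infinite descent. □

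We use three classical facts.

1. There is a fixed set of Wang tiles, with two special tiles $T_0,T_1$, for which the following is undecidable: given $u\ge1$, can $\mathbb N^2$ be tiled with $T_0$ at $(0,0)$ only and $T_1$ at $(u,0)$ only? This is the usual encoding of a Turing machine (see [15]), applied to a machine that halts on an undecidable set of unary inputs. The corner tile forces a left border and an initial row, and $T_1$ marks the end of the input. Each row forces the next, and no tile carries a halting state.
2. It is undecidable whether a given tile set tiles the plane doubly periodically [10].
3. For every $u\ge1$ there is an $N$ coprime to $77$ such that $7^a11^b\equiv1\pmod N$ implies $u\mid a$ and $u\mid b$. This is Chevalley's theorem [6] for the group generated by $7$ and $11$.

**Lemma 2 (Undecidability of rules)**

*(a) There are three rules, fixed except for one offset, such that it is undecidable, given that offset, whether some word obeys all three.*

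*(b) From a tile set one can compute finitely many rules that some word obeys, and that a periodic word obeys if and only if the tile set has a doubly periodic tiling.*

**Proof.** For a sequence of tiles $x(t)$, let $\Theta_t(n)$ consist of the two vectors
$$\mathbf e[\mathrm{east}(x(t+n))]-\mathbf e[\mathrm{west}(x(t+7n))],\qquad \mathbf e[\mathrm{north}(x(t+n))]-\mathbf e[\mathrm{south}(x(t+11n))].$$
Their vanishing expresses the matching conditions for the array $(a,b)\mapsto x(t+7^a11^b)$. Let $\nu(n)$ be the pair of the $7$-adic and $11$-adic valuations of $n$.

(a) A letter consists of an element of $\mathbb F_7^*$, an element of $\mathbb F_{11}^*$ and a tile from Fact 1. We impose $R_7$ and $R_{11}$. The third rule has the vector
$$\Big(\Delta^7_t(7n),\ \Delta^{11}_t(11n);\ \ \Theta_t(n),\ [x(t+n)=T_0]-[\nu(n)=(0,0)],\ [x(t+n)=T_1]-[\nu(n)=(u,0)]\Big).$$
Call the part before the semicolon the *head* and the rest the *tail*. A vector is allowed when its head is nonzero. Only the offset depends on $u$.

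Given a tiling, use $f_7$ and $f_{11}$, and let $x(t)$ be the tile at $\nu(t)$, with $x(0)$ arbitrary. At $t=0$ the tail always vanishes. If $\nu(t)=(i,j)$, the head is nonzero at
$$n_0=\min\big(7^{\max(i-1,0)},\,11^{\max(j-1,0)}\big).$$
(When $i=0$ or $j=0$, the relevant pattern is constant and hence nonlinear.) For $n<n_0$, adding $t$ does not change $\nu$ at $n$, $7n$ or $11n$, so the tail vanishes. The word therefore obeys all three rules.

Conversely, suppose a word obeys them. By Lemma 1 and the Chinese remainder theorem, for every $j$ there is a $t$ at which the head vanishes for all $n<7^{j-1}$. The tail then vanishes for these $n$ too. This gives correct tilings of arbitrarily large squares at the corner of $\mathbb N^2$, and compactness gives a tiling of $\mathbb N^2$.

(b) Add a *blank* tile with a new color on all four sides. A letter consists of an element of $\mathbb F_7^*$, a tile and a counter in $\{0,\dots,5\}$. The rules are these.

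- A counter $i\ge2$ is followed by the counter $i-1$. The counter $1$ is followed by a non-blank tile.
- If the counter at $t$ is $1$, then $\Theta_t(n)=0$ for all $n$.
- If the counter at $t$ is $0$, take the first $n$, if any, such that $P_t(n)$ is nonlinear or the counter at $t+5n$ is nonzero. Then the pattern is legal or that counter is nonzero.

The word $f_7$ with zero counters obeys these rules.

By Lemma 1, a periodic word obeying them has a nonzero counter, and hence a counter $1$ at some $t$. Then $x(t+7^a11^b)$ tiles $\mathbb N^2$ without blanks. Powers of $7$ and $11$ are eventually periodic modulo the period of the word, so we obtain a doubly periodic tiling.

Conversely, take a tiling with period $u$ in both directions, and take $N$ from Fact 3. Let $x(t)$ be the tile at $(a,b)$ if $t\equiv7^a11^b\pmod N$, and blank if there is no such pair. Let $T=10N$. On $1,\dots,T$ use $f_7$ and the counters $0,\dots,0,5,4,3,2,1$, and repeat with period $T$. The first two rules clearly hold. The third holds because, from a zero counter, $t+5n$ meets a nonzero counter before it leaves the period. □

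**Lemma 3 (Linearization)** *From finitely many rules one can compute a shape, independent of their offsets, with the following property. For any rational $\rho_0>0$ one can compute a sign system of that shape with $\|A\|\le\rho_0$ that has a solution if and only if some word obeys the rules. It has a periodic solution if and only if some periodic word does.*

**Proof.** Let $0<\varepsilon\le1/5$. For each rule put $Y(t)=\sum_{n\ge1}\varepsilon^n\Delta_t(n)$. For nonzero $\Delta\in\{-1,0,1\}^b$ define the rational polyhedral cone
$$\Gamma(\Delta)=\{Y:\ \|Y-\theta\Delta\|_\infty\le\theta/4\text{ for some }\theta\ge0\},$$
and let $\Gamma(0)=\{0\}$. If the first nonzero term at $t$ is $\Delta$, then $Y(t)$ is a nonzero point of $\Gamma(\Delta)$. Distinct cones meet only at $0$, since $\Delta$ can be read from the coordinates of $Y$ that exceed $\|Y\|_\infty/2$ in absolute value. So the rule holds at $t$ exactly when $Y(t)\in\Gamma(\Delta)$ for some $\Delta$ that is allowed or zero.

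Enlarge the alphabet so that each letter names such a $\Delta$ for each rule. Describe each $\Gamma(\Delta)$ by inequalities $\langle a,Y\rangle\ge0$ with $\|a\|_1\le1$. Since $\|Y(t)\|_\infty\le1$, the rules become the inequalities
$$\langle a,Y(t)\rangle+[\omega_t\text{ does not name }\Delta]\ge0.$$
A periodic word can be given periodic names.

Take an input $\sigma_0$ and an input $\sigma_x$ for each letter $x$. The linear conditions $\sigma_0\ge0$ and $\sum_x(\sigma_x+\sigma_0)/2=\sigma_0$ say that $\sigma_0=1$ and exactly one $\sigma_x$ equals $1$. Every function of the current letter, including a constant, is then a linear form in the inputs.

Let $L$ be a common multiple of all the indices $k$, and take $\varepsilon=\rho^L$ with $\rho$ rational. For each coordinate $G$ of each $G_k$, introduce variables $y_0,\dots,y_{k-1}$ with
$$y_i(t)=\rho^{L/k}y_{i+1}(t+1)\quad(i<k-1),\qquad y_{k-1}(t)=\rho^{L/k}\big(G(\omega_{t+1})+y_0(t+1)\big).$$
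Then $y_0(t)=\sum_{n\ge1}\varepsilon^nG(\omega_{t+kn})$. The offset adds a rational constant to $Y(t)$.

Every condition now has the form $\Lambda(t)\ge0$ with $\Lambda$ linear in the variables, an equation counting as two conditions. Give each an output equal to $\rho\Lambda(t+1)$. All entries of the resulting matrix tend to $0$ with $\rho$. □

### 3.2 Rigidity

A *comb* of *size* $n$ and *phase* $\varphi$ is the set $\varphi+\frac1n\mathbb Z$, viewed on the line or on the circle $\mathbb R/\mathbb Z$. Its points are its *teeth*, and $\varphi$ is its *base tooth*. An *admissible family* consists of the following combs.

- Finitely many *sparse* combs. Their sizes are distinct primes $\ge5$. Their phases are fractions whose denominators are primes $\ge5$ different from all the sizes. These denominators are distinct, except that some disjoint pairs of combs, called *partners*, have the same phase.
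- Two *fine* combs $F=\frac1K\mathbb Z$ and $E=\alpha+\frac1{K+1}\mathbb Z$, where $\alpha=\frac1{3K(K+1)}$.

We require $K\equiv1$ modulo all the above primes. We also require $K>2nn'$ for all sparse sizes $n,n'$, and $K>2S+2$, where $S$ is the number of sparse teeth on the circle. Finally, distinct sparse teeth must be more than $1/K$ apart.

The teeth of the family cut the circle into arcs, called *pieces*.

**Lemma 4 (Rigidity)** *Rearrange the pieces of an admissible family around the circle, so that the set of their endpoints contains a translate $C'$ of each comb $C$. Then, up to a rotation and a reflection, every piece is in its original place and $C'=C$ for every $C$.*

**Proof.** The combs $F$ and $E$ cut the circle into $2K+1$ *cells*. In units of $1/(K(K+1))$, the cell lengths are $i+\frac13$ and $i+\frac23$ for $0\le i<K$, together with $K$. They are all distinct. Every cell but the last is *mixed*, meaning that it has one end in each comb. Each cell is either one piece, or is split by a sparse tooth into a left and a right *half*.

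*The fine combs.* The translates $F',E'$ determine at least $2K-2$ mixed cells. At most $S+1$ of them are subdivided. At most $2S+1$ pieces are not original mixed cells. So some new mixed cell consists of a single original mixed cell. Hence the phases of $E'$ and $F'$ differ by $\pm\alpha$ modulo $1/(K(K+1))$. After a rotation and possibly a reflection, $F'=F$ and $E'=E$. Each cell is now filled by some of the pieces.

*Halves stay together.* For a prime $q$, write $x_{(q)}$ for the $q$-primary component of $x\in\mathbb Q/\mathbb Z$. This map is additive. It vanishes on $F\cup E$ when $q$ is a sparse size or a sparse denominator.

Let $C$ be sparse, with size $n$ and with phase $\varphi$ of denominator $q$. The pieces whose length has a nonzero $n$-component are the $2(n-1)$ halves at the non-base teeth of $C$. The comb $C'$ has $n-1$ teeth with nonzero $n$-component. They lie inside distinct cells, and each of these cells needs at least two such halves. So each has exactly two, with opposite $n$-components, and no other cell has any.

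Consider the four halves at the teeth $\varphi\pm j/n$, where $j\not\equiv0$. Either each lies with its original mate, or the two left halves share one cell and the two right halves share another.

In the second case the two pairs have $q$-components $\pm2\varphi_{(q)}$. The halves at the base tooth cannot cancel these, since $q\ge5$. So $C$ has a partner, of size $n'$ say, and both cells contain a half from a non-base tooth of the partner. By the count above, both cells contain a tooth of the partner's translate as well as a tooth of $C'$. But the differences between teeth of these two translates are distinct modulo $1$ and spaced $1/(nn')>2/K$ apart. This is a contradiction.

Thus mates lie together at all non-base teeth. The $q$-component then shows that they lie together at base teeth too.

*Each piece is in place.* There are as many original cells as cells to fill, and none is left empty. So each cell receives the contents of exactly one original cell. Since the lengths are distinct, it receives its own.

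It remains to exclude exchanging two halves. In a cell $[a,b]$ this moves the tooth $c$ to $a+b-c$, which negates its $q$-component. All teeth of $C'$ have the same $q$-component, so the exchange occurs at all non-base teeth of $C$ or at none. If it occurred at all of them, the sums $a+b$ of their cells would differ by multiples of $1/n$, and so would be equal modulo $1$. But $a+b$ determines a mixed cell, by the Chinese remainder theorem, and at least three of these cells are mixed. So there is no exchange, and $C'=C$. Then $\varphi$ is an endpoint, so its two halves are in place as well. □

## 4 Simulating a sign system on a single channel

**Theorem 5 (Simulation)** *From a shape one can compute an integer $m$ and a rational $\rho_0>0$ with the following property. From any sign system of that shape with $\|A\|\le\rho_0$, one can compute a rational one-channel instance with $m$ messages and positive costs, and a rational $r$, such that:*

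1. *$\mathrm{OPT}\ge r$;*
2. *if the system has a solution, some schedule has cost $r$, and otherwise $\mathrm{OPT}>r$;*
3. *some periodic schedule has cost $r$ if and only if the system has a periodic solution.*

The proof occupies this section. We choose the combs first, then the weights, and last two lengths $\lambda\gg\delta$.

### 4.1 Design of the combs

Everything in this subsection depends only on the shape.

**The graph.** Let $V=3d$ and $\eta=1/(1000V)$. Choose rational *sites* $0<y_1<\dots<y_V<1$ whose denominators are distinct primes larger than $V/\eta$. Variable $v$ owns the *triple* of sites $3v-2,3v-1,3v$.

The graph $\mathcal G$ has a node $(j,s)$ at date $y_j+s$ for each $j$ and each $s\in\mathbb Z$. The nodes with a given $s$ form *layer* $s$. Any two nodes in the same layer or in consecutive layers are joined by an edge, directed forward in time.

A *cycle* means a simple directed cycle, possibly a loop, in the quotient of $\mathcal G$ by integer translations. Its *winding number* $k$ is the number of its edges that change layer, so $1\le k\le V$.

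**Choosing sizes.** Let $k\le V$, and let $\beta_1,\dots,\beta_V$ be given targets. Ask for an integer $n$ such that
$$n\equiv1\pmod k,\qquad ny_j\text{ is within }\eta\text{ of }\beta_j\text{ modulo }k\text{ for every }j.\tag{1}$$
If $y_j$ has denominator $q$, the residue of $n$ modulo $q$ selects one of $q$ equally spaced values of $ny_j$ modulo $k$. So (1) holds on a residue class coprime to its modulus. By the prime number theorem for arithmetic progressions, for large $N$ the interval $[N,2N]$ contains as many primes satisfying (1) as we wish.

We make finitely many such requests, with one large $N$, and obtain distinct primes. Each gives a comb $\frac1n\mathbb Z$. Unless stated otherwise the target is $\beta_j=1/2$, and the comb *avoids* site $j$.

**Wires.** For each cycle, take one comb for each nonempty proper subset $J$ of its edges. For a loop, take a single comb. These combs are the *wires*.

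To define one, lift the cycle to a path through nodes $(j,s_j)$. Choose numbers $|\xi_j|\le1/20$ that decrease by at least $1/(20V)$ along each edge in $J$ and increase by at least $1/(20V)$ along each other edge. For a loop take $\xi_j=0$. Use (1) with the winding number $k$, and with $\beta_j=-s_j-\xi_j$ on the cycle. Then $\frac kn\mathbb Z$ has a point within $\eta/n$ of each $y_j+s_j+\xi_j/n$. Any tooth can serve as the base tooth.

**Signal combs.** For each $v\in I\cup O$ take a comb $a_v$, with $k=1$.

- For an input, put $\beta_j=0$ at all three sites of its triple. The base tooth is the one near the middle site.
- For an output, put $\beta_j=0$ at the first and third sites. The base tooth is the first tooth after the middle site.

Now shift each wire and each $a_v$ by less than $\eta/(2N)$, so that its base tooth has a new large prime denominator. Give each $a_v$ a partner $b_v$ whose size is a new prime larger than $100N$. Add $F$ and $E$, with $K>1000N$ large enough to make the family admissible.

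**Blocks.** The *block* of site $j$ is a closed interval whose endpoints are teeth of $F$ within $1/K$ of $y_j\pm1/(8N)$. Its integer translates are the blocks of the nodes $(j,s)$. We take $N$ large enough that the intervals of radius $1/N$ around the sites are disjoint and lie inside $(0,1)$.

A wire or a comb $a_v$ has exactly one tooth in the block of each site it does not avoid. It has none in the other blocks, since its teeth stay more than $1/(5N)$ from those sites. The combs $b_v$, $E$ and $F$ meet every block. For an input $v$, the base tooth of $b_v$ and both its neighbors in $b_v$ lie in the middle block.

For a site $j$ in the triple of an input $v$, let $x_j$ be the tooth of $a_v$ in its block. For other sites let $x_j=y_j$. From now on node $(j,s)$ has the date $x_j+s$, and $d_e$ denotes the resulting length of edge $e$.

For a wire and an edge $e$ of its cycle, let $d'_e$ be the distance between the corresponding teeth. Then $n(d'_e-d_e)$ is within $12\eta$ of the increment of $\xi$ along $e$. So, except for loops,
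$$d'_e<d_e\ \text{ for }e\in J,\qquad d'_e>d_e\ \text{ for }e\notin J.\tag{2}$$

**The base network.** A *network* assigns a number $\kappa_e$ to each edge of $\mathcal G$, invariantly under integer translations. The network of a wire is $1/d'_e$ on its cycle and $0$ elsewhere.

Let $h_s(x)=\max(0,1-|x-s|)$. For nodes at dates $x,x'$ put
$$\kappa^0_{xx'}=\sum_sh_s(x)h_s(x').$$
This is positive exactly on the edges of $\mathcal G$. Summing over the dates $x$ of all nodes gives
$$\sum_xh_s(x)=V,\qquad\sum_xh_s(x)(x-s)=0.\tag{3}$$
Also $\sum_sh_s(x)=1$ and $\sum_ss\,h_s(x)=x$.

**Lemma 6 (Programmable networks)** *The network $\kappa^0$ lies in the interior of the cone generated by the networks of the wires.*

**Proof.** By (3), at every node $x$,
$$\sum_{x'}\kappa^0_{xx'}(x'-x)=V\sum_sh_s(x)(s-x)=0.$$
So $(\kappa^0_ed_e)$ is a circulation in the quotient graph, positive on every edge. Decomposing it into cycles writes $\kappa^0$ as a positive combination of vectors $(1/d_e)_{e\in Z}$, for cycles $Z$ that together cover all edges. It suffices to show that each such vector is interior, in the coordinates of $Z$, to the cone of the wires of $Z$.

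Multiply coordinate $e$ by $d_e$. The vector becomes $\mathbf 1$, and a wire becomes $W=(d_e/d'_e)$. If $\mathbf 1$ is not interior, there is a $y\ne0$ with $\langle y,\mathbf1\rangle\le0$ and $\langle y,W\rangle\ge0$ for all wires. The set $J=\{e:y_e<0\}$ is then nonempty and proper. By (2), its wire satisfies $\langle y,W-\mathbf1\rangle<0$, a contradiction. □

### 4.2 Description of the instance

**The messages.** A wire of size $n$ and winding number $k$ gives $k$ identical messages of *period* $\tau=k/n$. Every other comb of size $n$ gives one message of period $1/n$, which bears the name of the comb. Every piece gives a *filler* message of period $1$.

Each message has a sequence of *slots*.

- The slots of a filler are the integer translates of its piece.
- Each message of a wire takes every $k$th tooth. Since $n\equiv1\pmod k$, these $k$ sequences are integer translates of one another.
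- Each other message takes all the teeth of its comb.

Thus a base tooth shared by $a_v$ and $b_v$ carries two *base slots*. *Round* $s$ consists of the slots in $[s,s+1)$.

A slot inside a block is a *stop*. Successive stops of a message lie in one block or in two blocks adjacent in $\mathcal G$. In the second case, if the message has weight $w$ and the stops are $m'$ gaps apart, we say that it contributes $w/m'$ to that edge. Let $\kappa$ be the sum of all contributions. The $k$ messages of a wire together contribute $wk/n$ times the network of the wire.

**The weights.** For a variable $v$ whose triple has dates $x<x'<x''$, define $\pi_v\in\mathbb Q^V$ to be zero off the triple and equal on it to
$$\Big(\frac1{x'-x},\ -\frac1{x'-x}-\frac1{x''-x'},\ \frac1{x''-x'}\Big).$$
The $\pi_v$ are orthogonal to one another and to all affine functions of the date. Put $D_v=V/|\pi_v|^2$ and $\|\zeta\|_D^2=\sum_vD_v\zeta_v^2$.

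For a function $U$ on the nodes, let $U(s)$ be its restriction to layer $s$, and put $\zeta_v(s)=\langle\pi_v,U(s)\rangle$. Write $\partial$ for the difference along an edge or a gap.

The quadratic form $\|\zeta(s)-A\zeta(s+1)\|_D^2-\|\zeta(s)\|_D^2$ involves two consecutive layers. It is unchanged when a constant is added to either layer. So there is a rational network $\kappa'$ of size $O(\|A\|)$, possibly with negative entries, such that for finitely supported $U$,
$$\sum_e\kappa'_e(\partial_eU)^2=\sum_s\Big(\|\zeta(s)-A\zeta(s+1)\|_D^2-\|\zeta(s)\|_D^2\Big).\tag{4}$$
The matrix of $\kappa'$ between two consecutive layers has zero row and column sums.

Let $\mu\le1/8$ be a small positive rational. For an input $v$, give $a_v$ the weight $2\mu D_vn$, where $n$ is its size. Give weight $\mu$ to every other message that does not belong to a wire. Together these messages contribute $O(\mu)$ to $\kappa$.

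By Lemma 6, if $\mu$ and $\rho_0$ are small enough, there are positive rational weights for the wires such that
$$\kappa=\kappa^0+\kappa'.$$
Suitable $\mu$ and $\rho_0$, and then the weights, are found by linear programming.

**Displacements.** Let $\delta>0$, and let $\sigma$ be a sign sequence. A function $U$ on the nodes defines a displacement of every slot, as follows.

- The stops in a block move by the value of $U$ at its node.
- For an input $v$, the base slots of $a_v$ and $b_v$ in round $s$ move in addition by $+\sigma_v(s)\delta/2$ and $-\sigma_v(s)\delta/2$ respectively.
- Between successive stops of a message, the displacement is interpolated linearly.
- Fillers outside the blocks do not move.

Let $u^\sigma$ be the displacement obtained from
$$U^\sigma(s)=\mu\delta\sum_vz_v(s)\,\pi_v/|\pi_v|^2.$$
Since $|\pi_v|\ge1$, we have $|U^\sigma|\le\delta/4$ at every node and $|u^\sigma|\le3\delta/4$ at every slot.

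The *tension* of a gap is $w\,\partial u^\sigma$. The *force* on a slot is the tension of the gap that ends there minus the tension of the gap that starts there. Below, implied constants are computable and do not depend on $\delta$, on $\sigma$, on the schedule or on the number of rounds.

**Lemma 7 (Equilibrium)** *For every sign sequence $\sigma$:*

1. *The force on each slot outside the blocks is zero, and the forces in each block sum to zero.*
2. *The tensions of the gaps joining one round to the next sum to zero.*
3. *The sum of $w(\partial u^\sigma)^2$ over the gaps within $R$ consecutive rounds is $Re_0\delta^2+O(\delta^2)$, where $e_0$ is a computable rational independent of $\sigma$.*
4. *For an output $v$, the displacement of the base slot of $a_v$ in round $s$ minus that of $b_v$ is $\theta_v\delta z_v(s)$, for a constant $\theta_v>0$. Its absolute value is at most $\delta/2$.*

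**Proof.** Consider the energy $\sum w(\partial u)^2$ of the displacement $u$ defined by $\sigma$ and an arbitrary $U$. A run of $m'$ interpolated gaps has energy $w/m'$ times the square of its total stretch. Without the extra movements of the base slots, the energy is therefore $\sum\kappa_e(\partial_eU)^2$.

The extra movement of $b_v$ adds a constant, because both neighboring slots are in the same block. The extra movement of $a_v$ adds a constant and the term
$$-\sigma_v(s)\,\delta\,\frac{w}{n}\,\zeta_v(s)=-2\mu\delta D_v\sigma_v(s)\zeta_v(s).$$
Next, (3) gives
$$\sum_e\kappa^0_e(\partial_eU)^2=\sum_s\big(V|U(s)|^2-\langle h_s,U\rangle^2\big).$$
Let $U^\perp(s)$ be the component of $U(s)$ orthogonal to all the $\pi_v$, so that $V|U(s)|^2=V|U^\perp(s)|^2+\|\zeta(s)\|_D^2$. Use (4), and recall that the input rows of $A$ vanish. The terms of the energy regroup as
$$\sum_s\Big(V|U^\perp(s)|^2-\langle h_s,U\rangle^2+\|\zeta(s)-A\zeta(s+1)-\mu\delta\sigma(s)\|_D^2+e_0\delta^2\Big)\tag{5}$$
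for a rational constant $e_0$. This regrouping moves each monomial by a bounded number of rounds. So it preserves the derivative with respect to each value of $U$. When $U=O(\delta)$, it changes a sum over $R$ rounds by $O(\delta^2)$.

At $U=U^\sigma$, every squared expression in (5) vanishes. For the second one, this is because $h_s$ is affine on each layer. This proves statement 3. It also shows that the derivative at each node is zero, and that derivative is twice the total force on the block. Forces outside the blocks vanish by construction. This proves statement 1.

The sum in statement 2 is $\sum\kappa_e\,\partial_eU^\sigma$ over the edges from layer $s-1$ to layer $s$. On these edges $\kappa^0_{xx'}=h_s(x)h_s(x')$, and $U^\sigma$ is orthogonal to $h_s$ on each layer, so $\kappa^0$ contributes zero. The zero row and column sums show that $\kappa'$ contributes zero too.

For statement 4, the displacement of the base slot of $a_v$ is a fixed convex combination of $U^\sigma$ at the first and third nodes of the triple. It is thus a positive multiple of $\delta z_v(s)$. That of $b_v$ is a fixed convex combination of the middle and third values, with coefficient $O(1/N)$ on the third. For an output, $\pi_v$ depends only on the sites. So this is a negative multiple of $\delta z_v(s)$, provided $N$ was taken large. Both displacements are at most $\delta/4$ in absolute value. □

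**Reference positions and lengths.** Messages of wires have length $\lambda$. Messages of the other combs have length $\delta$.

Choose a rational $\gamma$, a constant multiple of $\delta$, such that for every $\sigma$ the absolute values of the forces in a block sum to at most $w_F\gamma/2$. Let $K'$ be the number of gaps of $F$ per round that lie inside blocks. We replace the period of $F$ by
$$\tau_F=(1-K'\gamma)/K.$$

The *reference position* of a comb slot is its tooth, with two adjustments of size $O(\delta)$.

- The slots of $F$ at integers stay fixed. The others move so that the gaps of $F$ have length $\tau_F+\gamma$ inside blocks and $\tau_F$ outside. This stretch will hold each block together.
- For an output $v$, all slots of $a_v$ move by $+\delta/2$ and all slots of $b_v$ by $-\delta/2$.

Around each reference position, reserve an interval with the length of the message. At a shared base tooth, reserve instead the interval of radius $\delta$ around the tooth.

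Each piece now leaves a free interval between two reserved ones. The reference position of its filler is the center of that interval. Inside a block, the filler has exactly the length of the free interval. Outside, it is shorter by $2\delta$.

**The costs.** Let $e=e_0\delta^2+K'w_F\gamma^2=O(\delta^2)$. Put
$$c_i=w_i\tau_i^2\quad(i\ne F),\qquad c_F=w_F\tau_F^2-e/K,\qquad r=2\sum_iw_i\tau_i.$$
For small rational $\lambda$ and $\delta$, all lengths and costs are positive rationals. The number of messages depends only on the shape.

Consider a periodic schedule of finite cost, with period $T$ and with $N_F$ broadcasts of $F$ per period. The gaps of each message in one period sum to $T$. Completing the square gives
$$T\,(\mathrm{COST}-r)=\sum_{\text{gaps}}w(g-\tau)^2-eN_F/K.\tag{6}$$

### 4.3 Analysis of the instance

**From a solution to a schedule.** Let $\sigma$ be a solution. Broadcast every slot at its reference position plus $u^\sigma$. We check that no broadcasts overlap.

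Each block moves rigidly, and the two base slots of an input fill their reserved interval in one order or the other. A filler outside the blocks has a margin $\delta$ on each side, and its neighbors move by less than $\delta$. The base slots of an output are at distance $\delta+\theta_v\delta z_v(s)\ge\delta$.

In this schedule $g-\tau=\partial u^\sigma$, except on the gaps of $F$ inside blocks. There $g-\tau=\gamma$ and $\partial u^\sigma=0$. By Lemma 7, the sum of $w(g-\tau)^2$ averages $e$ per round. There are $K$ broadcasts of $F$ per round, so the calculation behind (6) gives cost $r$. If $\sigma$ is periodic, so is the schedule.

**Arbitrary schedules.** For the lower bounds it suffices to consider periodic schedules of finite cost. Call a gap *bad* if $|g-\tau|>\lambda/2$.

**Lemma 8 (Structure away from bad gaps)** *If $\lambda$, and then $\delta$, are small enough, there is a constant $t_0$ with the following property. Take a time interval that meets no bad gap. After deleting at most $t_0$ time at each end, and possibly reversing time, its broadcasts are exactly the slots of some consecutive rounds, in order. The only freedom is the order of each pair of base slots and the naming of identical messages.*

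**Proof.** Let $Q$ be a common denominator of all teeth. Take $\delta$ small enough that all adjustments to reference positions are below $\lambda$. The constants in $O(\lambda)$ then depend only on the combs.

Each filler has the length of its piece up to $O(\lambda)$, so its length is at least $1/Q-O(\lambda)$. Its gaps have length $1\pm\lambda/2$. Between two successive broadcasts of one filler, each other filler therefore appears exactly once: no appearance would make one of its gaps too long, and two would make one too short. So the fillers repeat in a fixed cyclic order, which is a rearrangement of the pieces. They occupy all but $O(\lambda)$ of each repetition.

Give each other broadcast an *ideal date*, equal to the total length of the pieces whose fillers precede it in the interval. Ideal dates are multiples of $1/Q$. For successive broadcasts of a comb message, they differ by $k/n+O(\lambda)$, where $k=1$ except for wires. For small $\lambda$ they therefore differ by exactly $k/n$. Since $k$ and $n$ are coprime, $n$ successive ideal dates form a translate of the comb modulo $1$.

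Lemma 4 now applies. Up to time reversal, which preserves gaps and non-overlap, the fillers are in their original order and every comb message follows the teeth of its own comb.

Finally, suppose two messages of one wire used the same tooth. The gap of $F$ around this tooth contains no other sparse tooth. It would hold its normal contents and an extra length $\lambda$. Its length would be at least $\tau_F+\lambda-O(\delta)$, so it would be bad. Hence the $k$ messages of a wire use the $k$ different classes of teeth. □

Fix such a $\lambda$. Call the rounds given by Lemma 8 a *stretch*.

In a stretch, let $\sigma_v(s)=+1$ if the base broadcast of $a_v$ follows that of $b_v$, and $-1$ otherwise, for each input $v$. Extend $\sigma$ arbitrarily to a sign sequence. Write the position of each broadcast as its reference position plus $u^\sigma+\psi$. Let $\iota$ be the total idle time inside the blocks of the stretch, and put
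$$\Phi=\sum w(\partial\psi)^2+w_F\gamma\,\iota\ \ge0.$$
Here and in the next lemma, sums run over the gaps within the stretch.

**Lemma 9 (Energy of a stretch)** *A stretch of $R$ rounds satisfies*
$$\sum w(g-\tau)^2\ge Re+\Phi-O(\delta).$$

**Proof.** When $\psi=0$, the broadcasts of a block abut, in their actual order. So the increase of $\psi$ from one broadcast of a block to the next is the idle time between them. Each block begins and ends with a broadcast of $F$. Expanding the squares and using Lemma 7 gives
$$\sum w(g-\tau)^2=Re+O(\delta^2)+2w_F\gamma\,\iota+2\sum w\,\partial u^\sigma\,\partial\psi+\sum w(\partial\psi)^2.$$

Sum the cross term by parts. It becomes twice the sum over slots of force times $\psi$, plus a boundary term at each end.

Only blocks contribute to the sum over slots. In a block the forces sum to zero, and $\psi$ varies by at most the idle time of the block. By the choice of $\gamma$, this part of the cross term is at least $-w_F\gamma\,\iota$.

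A boundary term is a sum of tension times $\psi$ over the gaps that cross that end. These tensions are $O(\delta)$ and sum to zero, while $\psi$ varies by $O(1)$ within a round. So each boundary term is $O(\delta)$. □

**A negative output costs energy.** Suppose $z_v(s)\le-\beta<0$ for an output $v$ and a round $s$ of a stretch. With $\psi=0$, the two base broadcasts would be at a distance between $\delta/2$ and $\delta-\theta_v\delta\beta$. Their actual distance is at least $\delta$. So their values of $\psi$ differ by at least $\theta_v\delta\beta$.

Both messages make their next stop in the third block of the triple. The difference of the two values of $\psi$ is therefore a signed sum of a bounded number of terms of round $s$. Each term is either $\partial\psi$ on a gap or an idle time in that block. Hence:

$(*)$ Round $s$ contributes at least $\beta'$ to $\Phi$, where $\beta'>0$ depends only on $\beta$ and the instance.

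Suppose now that the system has no solution. The space of sign sequences is compact, and each $z_v(s)$ is continuous on it. So there are $L$ and $\beta>0$ such that every sign sequence has an output at most $-\beta$ in any $L$ consecutive rounds. By $(*)$, every stretch then satisfies
$$\Phi\ge\beta'\lfloor R/L\rfloor.\tag{7}$$

**End of the proof of Theorem 5.** There are two cases.

*The schedule has a bad gap.* Let $B$ be the sum of $1+g$ over the bad gaps of one period. Each bad gap satisfies $w(g-\tau)^2\ge c(1+g)$, for a constant $c>0$ independent of $\delta$.

The complement of the bad gaps gives at most $B$ stretches per period. The time outside these stretches is $O(B)$. The number of broadcasts of $F$ outside them is also $O(B)$, since each starts either a bad gap or a gap longer than $1/(2K)$. By (6) and Lemma 9,
$$T(\mathrm{COST}-r)\ge(c-O(\delta))B+\sum_{\text{stretches}}\Phi.$$
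We now fix $\delta$ so that the coefficient of $B$ is at least $c/2$. Then $\mathrm{COST}>r$.

Moreover $T=O(B+\sum R)$ and $\sum R\le L\sum\lfloor R/L\rfloor+LB$. So if the system has no solution, (7) bounds $\mathrm{COST}-r$ below by a positive constant independent of the schedule.

*The schedule has no bad gap.* Then the whole schedule is one infinite stretch, and its sign sequence $\sigma$ is periodic. Apply Lemma 9 with this $\sigma$ to $R$ rounds and let $R\to\infty$. By (6), $\mathrm{COST}\ge r$.

If $\sigma$ is not a solution, a negative output recurs periodically, and $(*)$ gives $\mathrm{COST}>r$. If the system has no solution at all, (7) again gives a positive margin independent of the schedule.

The two cases show that $\mathrm{OPT}\ge r$, with strict inequality when there is no solution. They also show that a periodic schedule of cost $r$ yields a periodic solution. Together with the schedule built from a solution, this proves the theorem. □

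## 5 On finding an optimal solution

**Theorem 10 (Undecidability)** *There is an integer $m_0$ such that the following problem is undecidable: given a rational one-channel instance with $m_0$ messages and positive broadcast costs, and a rational $r$, is there a schedule of cost at most $r$? The same holds for the question whether $\mathrm{OPT}\le r$.*

**Proof.** The rules of Lemma 2(a) vary only in an offset, so Lemma 3 turns them into sign systems of one fixed shape. Let $m_0$ and $\rho_0$ be given by Theorem 5 for this shape. For the resulting instance, each of the two questions has a positive answer exactly when some word obeys the rules. □

**Theorem 11 (Periodicity)** *There is a rational one-channel instance with positive broadcast costs that has an optimal schedule but no periodic optimal schedule. It is undecidable whether a given rational one-channel instance with positive costs, and any number of messages, has a periodic optimal schedule. This remains so when $\mathrm{OPT}$ is rational, is given, and is known to be attained.*

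**Proof.** By Lemma 1, some word obeys $R_7$ and no periodic word does. Lemma 3 and Theorem 5 turn this rule into the required instance.

Now apply Lemma 3 and Theorem 5 to the rules of Lemma 2(b). The resulting instance always has $\mathrm{OPT}=r$, and this value is attained. A periodic schedule attains it exactly when the tile set has a doubly periodic tiling, which is undecidable. □

**Corollary 12** *Among rational one-channel instances that have a periodic optimal schedule, no computable function of the instance bounds the least number of broadcasts in an optimal period.*

**Proof.** For a fixed cyclic order of broadcasts, the existence of dates giving cost $r$ is a first-order sentence over the reals, and is therefore decidable. A computable bound would leave finitely many orders to test. This would contradict Theorem 11. □

**Remark** ▶ The constant $m_0$ is very large, and we have not tried to reduce it. The construction uses broadcast costs to choose the period of each message independently of its weight and length. It therefore does not settle the other case left open in [12], that of zero costs on two or more channels. ◀
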